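# Inferring Trees from Walks by Involutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a string of $n$ colors, we look for the smallest edge-colored tree that has a walk through all its edges spelling the string. Maruyama showed that this tree can be found in $O(n\log n)$ time when colors can be compared in constant time, and in $O(n)$ time for a fixed alphabet. We give a short proof that needs no folding, rewriting or normal forms. Each color acts as an involution on the vertices of the greedily constructed tree, and these involutions map any competing tree onto it. The same device shows that tree inference from partial walks, with the alphabet part of the input, is NP-complete even for strings of length three. We also shorten the NP-completeness proof for linear chains, again with the alphabet part of the input.

## 1. Introduction

The inference of an edge-colored graph from the colors seen along a walk was studied by Aslam and Rivest [2], who obtained polynomial time algorithms for linear chains and cycles. Raghavan [11] lowered the running time to $O(n\log n)$ and proved NP-completeness for every degree bound $k\ge 3$. Narisada, Hendrian, Yoshinaka and Shinohara [10] later reached linear time for chains and cycles. For trees of unbounded degree, Maruyama [6] proved that a greedy algorithm is optimal. He also proved that inferring a tree or a linear chain from several partial walks is NP-complete. The journal version, by Maruyama and Miyano [8], gives an $O(n)$ time bound for a single walk and NP-completeness for trees with three colors.

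This paper reproves the three theorems of [6]. The main one is the theorem on a single walk. Its proof in [6] introduces a folding relation on trees, characterizes walks by sequences of foldings, establishes confluence, and shows that the algorithm computes a normal form. A shorter route comes from the trees of Munn [9] and the foldings of Stallings [12]. One forms the Cayley tree of a free product of groups of order two, maps each competing tree into it, and identifies the output of the algorithm with the subtree traced by the input string.

Our proof needs neither the rewriting system nor the Cayley tree and its reduced words. The lookup table of the algorithm is already a family of involutions. Propagating them through a competing tree gives a surjection onto the vertices of the output, and optimality follows by counting.

The ingredients are classical. The algorithm is that of [6]. Completing partial bijections to permutations of the same finite set is the idea behind M. Hall's theorem [5] and Stallings' proof of it [12], and Lemma 1 below is an elementary case of lifting to a covering graph. What we contribute is their direct use in these inference problems. Our comparisons are with [6] and with the Munn tree argument; the proofs in [8] were not available to us.

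Section 2 fixes notation and proves the only lemma. Section 3 treats a single walk, and Section 4 treats partial walks.

## 2. Preliminaries

Graphs are finite, simple and undirected, and each edge has a *color* from a finite alphabet $\Sigma$. An edge of color $a$ is an *$a$-edge*. The size of a graph is its number of edges.

A *partial walk* is a sequence of vertices $v_0,\dots,v_n$, repetitions allowed, in which consecutive vertices are adjacent. Its *scene* is the string $x_1\cdots x_n$, where $x_i$ is the color of $\{v_{i-1},v_i\}$. A *walk* is a partial walk that traverses every edge. A *linear chain* is a path graph, and its *label* is the string of its colors read from one end. We write $\Gamma_{\rm tree}$ and $\Gamma_{\rm lc}$ for the classes of trees and linear chains.

Running times refer to a unit-cost random access machine on which two colors can be compared, in some linear order, in constant time.

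An *involution* of a set $X$ is a map $\sigma:X\to X$ with $\sigma(\sigma(p))=p$ for all $p$. Fixed points are allowed.

**Lemma 1.** *Let $\sigma_a$ $(a\in\Sigma)$ be involutions of a set $X$, let $r$ be a vertex of a tree $t$, and let $p\in X$. There is a map $f:V(t)\to X$ such that $f(r)=p$ and*
$$f(w)=\sigma_a(f(v))\quad\text{whenever $v$ and $w$ are joined by an $a$-edge.}$$

*Proof.* Root $t$ at $r$, put $f(r)=p$, and use the equation to define $f$ at each child $w$ from its parent $v$. Applying $\sigma_a$ to both sides gives the equation with $v$ and $w$ exchanged. □

## 3. Smallest Tree from a Walk

**Definition.** Following [6], **ISGW**$(\Gamma_{\rm tree})$ is the problem below.

INSTANCE: An alphabet $\Sigma$ and a nonempty string $x=x_1\cdots x_n$ over $\Sigma$.
PROBLEM: Among the trees having a walk with scene $x$, find one of minimum size.

**Theorem 1** (Maruyama [6]). **ISGW**$(\Gamma_{\rm tree})$ *can be solved in $O(n\log n)$ time, and in $O(n)$ time when $\Sigma$ is fixed.*

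Algorithm 1 follows an edge of the required color if there is one, and otherwise grows a new leaf. It keeps a map $\sigma_a$ on $X=\{0,\dots,n\}$ for each color $a$. Every $\sigma_a$ is initially the identity.

```
m := 0;  u := 0;  T := the single vertex 0;
for i := 1 to n
    a := x_i;
    if σ_a(u) = u then
        m := m + 1;
        add to T the vertex m and the a-edge {u, m};
        σ_a(u) := m;  σ_a(m) := u
    endif;
    u := σ_a(u)
end;
output T
```

*Algorithm 1: The greedy tree, with its edges stored as involutions.*

**Example 1.** On input `abbcaacb`, the variable $u$ takes the values $0,1,2,1,3,4,3,1,2$. The final maps are $\sigma_{\tt a}=(0\;1)(3\;4)$, $\sigma_{\tt b}=(1\;2)$ and $\sigma_{\tt c}=(1\;3)$. These four transpositions are the edges of $T$.

*Proof of Theorem 1.* Let $u_0=0$, and let $u_i$ be the value of $u$ after iteration $i$.

*Feasibility.* Each update attaches a new leaf, to which $u$ then moves. It also makes $\sigma_a$ exchange the two ends of the new edge, both of which $\sigma_a$ previously fixed, so no exchange is ever undone. Hence $T$ is a tree, $u_0,\dots,u_n$ is a walk on $T$ with scene $x$, and the final maps $\sigma_a$ are involutions satisfying
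$$u_i=\sigma_{x_i}(u_{i-1})\qquad(1\le i\le n).$$

*Minimality.* Let $v_0,\dots,v_n$ be a walk with scene $x$ on any tree $t$. Take $f$ from Lemma 1 with $f(v_0)=u_0$. Then
$$f(v_i)=\sigma_{x_i}(f(v_{i-1}))\qquad(1\le i\le n),$$
so $f(v_i)=u_i$ for every $i$ by induction. Thus every vertex of $T$ is a value of $f$. The tree $t$ therefore has at least as many vertices as $T$, and hence at least as many edges.

*Time.* The algorithm reads or writes $O(n)$ values $\sigma_a(u)$. Keep the at most $2n$ values with $\sigma_a(u)\ne u$ in a balanced search tree with keys $(a,u)$, so that each access takes $O(\log n)$ time. For fixed $\Sigma$, use instead a $|\Sigma|\times(n+1)$ array, with $O(n)$ initialization time and constant time per access. □

The proof is complete. Two by-products follow from it.

**Remark 1 (uniqueness).** If $t$ is also of minimum size, then $f$ is a bijection from $V(t)$ to $V(T)$. It carries each edge $\{v_{i-1},v_i\}$ to the edge $\{u_{i-1},u_i\}$ of the same color, and these are all the edges of the two trees. So the smallest tree is unique up to color-preserving isomorphism.

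**Remark 2 (integer colors).** If $\Sigma=\{1,\dots,s\}$ and $s(n+1)$ cells of uninitialized memory are available, the time is $O(n)$ for every $s$. We use the array without initializing it, as in [1, Exercise 2.12]. Record the parent of each new vertex and the color of the edge to that parent. We can then test in constant time whether the entry $w$ at position $(a,u)$ is an existing vertex joined to $u$ by an $a$-edge. If it is, then $\sigma_a(u)=w$. If it is not, that entry has never been written and $\sigma_a(u)=u$.

## 4. Smallest Graph from Partial Walks

A graph *realizes* a set $R$ of strings if each member of $R$ is the scene of one of its partial walks.

**Definition.** For a class $\Gamma$ of graphs, **SGPWs**$(\Gamma)$ is the following problem from [6].

INSTANCE: An alphabet $\Sigma$, a finite set $R$ of nonempty strings over $\Sigma$, and a positive integer $K$.
QUESTION: Is $R$ realized by a graph in $\Gamma$ of size at most $K$?

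For trees and for linear chains the problem is in NP. Indeed, if $K$ is at least the total length of $R$, the chain labeled by the concatenation of $R$ shows that the answer is yes. Otherwise a graph of size at most $K$, together with its partial walks, is a certificate of polynomial length.

### 4.1. Trees

**Theorem 2.** **SGPWs**$(\Gamma_{\rm tree})$, *with $\Sigma$ part of the input, is NP-complete even if every string in $R$ has length three.*

*Proof.* As in [6], we start from the NP-complete vertex cover problem [4], but we use a different reduction. Given a graph $G=(V,E)$ and a positive integer $k$, that problem asks whether some set of at most $k$ vertices meets every edge. We may assume that $E\neq\emptyset$ and that $G$ has no isolated vertex.

Let $\Sigma$ be the disjoint union $V\cup E\cup\{\theta\}$, and let $K=|\Sigma|+k$. For each edge $e=\{u,v\}$, put into $R$ the three strings
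$$u\theta v,\qquad u\theta e,\qquad v\theta e .$$

Suppose that $C$ is a vertex cover with $|C|\le k$. Take a $\theta$-edge $\{p,q\}$. Attach at $p$ one pendant edge of each color in $V$, and at $q$ one pendant edge of each color in $E\cup C$. This tree has size $|\Sigma|+|C|\le K$. The strings $u\theta e$ and $v\theta e$ can be read by crossing from $p$ to $q$. The string $u\theta v$ can be read by crossing from $p$ to $q$ if $v\in C$, and from $q$ to $p$ if $u\in C$.

Conversely, let a tree $t$ of size at most $K$ realize $R$. Every color occurs in $t$, so the set $D$ of colors occurring more than once has at most $k$ elements. Apply Lemma 1 with $X=\{0,1\}$, letting $\sigma_\theta$ exchange $0$ and $1$ and letting every other $\sigma_a$ be the identity.

A color $a\notin D\cup\{\theta\}$ occurs on exactly one edge, and $f$ has the same value $g(a)$ at both ends of that edge. If $a\theta b\in R$ and $a,b\notin D$, then $g(a)\ne g(b)$, because $f$ changes across a $\theta$-edge. Three elements of $\{0,1\}$ cannot be pairwise different, so $D$ meets $\{u,v,e\}$ for every edge $e=\{u,v\}$. Hence $D\cap V$, together with one endpoint of each edge in $D\cap E$, is a vertex cover of size at most $k$. □

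Length three is the threshold. If all strings have length at most two, the star with one edge for each color occurring in $R$ is optimal.

### 4.2. Linear Chains

**Theorem 3** (Maruyama [6]). **SGPWs**$(\Gamma_{\rm lc})$, *with $\Sigma$ part of the input, is NP-complete.*

*Proof.* We keep the reduction of [6], where the use of superstrings is credited to A. Shinohara, and verify it by a direct count. The common superstring problem is NP-complete [3]. Given a finite set $S$ of nonempty strings over an alphabet $\Delta$ and a positive integer $k$, it asks whether some string of length at most $k$ contains every member of $S$ as a substring.

Take two new colors $a,b$. For $x=x_1\cdots x_n$ put
$$\tilde x=ab\,x_1\,ab\,x_2\cdots ab\,x_n\,ab .$$
Let $\Sigma=\Delta\cup\{a,b\}$, $R=\{\tilde x\mid x\in S\}$ and $K=3k+2$. If $s$ is a common superstring of $S$ with $|s|\le k$, then the chain labeled $\tilde s$ realizes $R$ and has size at most $K$.

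Conversely, let a chain with label $y$ realize $R$, where $|y|\le 3k+2$. Consecutive letters of $\tilde x$ differ, so a partial walk with this scene never turns back. Thus $\tilde x$ or its reverse is a substring of $y$.

Call an occurrence in $y$ of a letter of $\Delta$ *forward* if it is immediately preceded and followed by $ab$. Call it *backward* if it is immediately preceded and followed by $ba$. Each such occurrence has two letters from $\{a,b\}$ on either side, so there are at most $(|y|-2)/3\le k$ of them in total.

Let $s$ list the forward letters from left to right, followed by the backward letters from right to left. An occurrence of $\tilde x$ in $y$ places $x$ as a substring in the first part of $s$, and an occurrence of its reverse places $x$ in the second part. So $s$ is a common superstring of $S$ with $|s|\le k$. □

## 5. Toward Other Restrictions

The proof of Theorem 1 uses the absence of cycles to define $f$, and the absence of a degree bound to attach leaves freely. Under any degree bound $k\ge3$, tree inference from a single walk is NP-complete [7]. Our reduction for Theorem 2 uses short strings over a growing alphabet, so it does not recover the three-color result of [8]. It would be interesting to know whether Lemma 1 gives an equally short proof of that result.
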